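# Fixed Packet Orders versus Adaptive Streaming of Layered Video: A Tight Bound for Mixing Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward-Shifted Coding (BSC) sends the layers of a scalable video in an order fixed before the session starts. We determine how much the best fixed order can lose against the best adaptive player. The video has $N$ independently decodable frames of $L$ one-packet layers, and late layers are dropped. Layer values lie in $[0,1]$, are nonincreasing within each frame, and are otherwise arbitrary. The channel delivers at most $L$ packets per slot. It is a known Markov chain that forgets its state with probability $1/2$ within $\tau$ slots. For a buffer of $B$ packets, let $\beta=\min(B,NL)/(\tau L)\ge2$. We prove that some fixed order is within $O(NL\log\beta/\beta)$ of the expected total quality of every adaptive policy, even one that observes the channel state. For large $\beta$ this is tight in the worst case, up to a constant factor. With an unlimited buffer, the loss over the whole video is thus $O(\tau L\log(N/\tau))$.

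**Index Terms:** Scalable Video Coding, Backward-Shifted Coding, Quality of Experience, Markov channel, adaptivity gap.

## I. Introduction

An adaptive video player measures the throughput, watches its buffer and often predicts the channel. With Scalable Video Coding (SVC), it uses this information to decide whether the next packet should improve an imminent frame or protect a distant one. The optimal decision may depend on the channel state and on which layers of every future frame are already stored.

Ye, El-Azouzi, Jimenez, Altman and Valentin [1] proposed a much simpler scheme, Backward-Shifted Coding (BSC). The base layer runs a fixed number of frames ahead of the enhancement layers. When capacity drops, enhancement packets miss their deadlines and playback continues on the base layer. The quality follows the channel although the transmission order never changes.

This raises a basic question. If the shifts are chosen well, frame by frame and layer by layer, how much is left for adaptation to gain? We answer it, up to a constant factor in the worst case, for additive concave quality, fixed deadlines and a known mixing Markov channel.

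### A. Related Literature

The analysis in [1] treats one constant offset under Poisson arrivals, and [2] adds bitrate adaptation algorithms to BSC. Andelin et al. [3] argue for a related diagonal policy through analysis, dynamic programming and simulation. For Markov channels, Chen et al. [4] solve a decision process over a restricted class of schedules, and Hosseini and Panwar [5] compare diagonal and optimal policies numerically. Elgabli et al. [6] optimize a layer-priority objective when the bandwidth is known in advance.

For single-layer video, experiments in [7] indicate that the buffer level is often enough to choose the bitrate, whereas [8] relies on prediction. BOLA [9] has a long-run utility guarantee that improves with the buffer size, and similar guarantees exist for batteries [10], [11]. These results assume a utility function that does not change with time, and they compare with a steady-state benchmark.

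When frame values vary arbitrarily, even the best adaptive policy can be $\Omega(\sqrt N)$ below the offline optimum (Section V). We must therefore compare directly with the best adaptive policy. The difference is an additive *adaptivity gap* in the sense of [12]. We know of no earlier bound on this gap for layered streaming over a correlated channel.

We use three standard tools: the consumption–savings problem [13], the telescoping of one-step regrets [14], [15], and Doeblin splitting [16]. The new steps are Lemmas 3–5 and the coupling that combines them.

### B. Main Contributions

In the model of Section II we obtain the following.

1. For every video, every channel of memory $\tau$ and every $\beta\ge2$, a fixed order loses $O(NL\log\beta/\beta)$ against all adaptive policies (Theorem 1).
2. For large $\beta$, a two-state time-varying channel gives a matching lower bound (Theorem 2).
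3. The upper bound holds, with $\tau+k$ in place of $\tau$, against players that have a perfect $k$-slot forecast (Corollary 1).

### C. Paper Organization

Section II gives the model. Sections III and IV prove the upper and lower bounds. Section V treats forecasts, and Section VI discusses the limits of the results.

## II. System Design

### A. Video and Channel

Frame $t\in\{1,\dots,N\}$ of a stored video is displayed at the end of slot $t$. A frame is any independently decodable unit, such as a segment. It has $L$ layers of one packet each, with values
$$1\ge v_{t,1}\ge\dots\ge v_{t,L}\ge0 .$$
If it is decoded with $c$ layers, it earns $u_t(c)=v_{t,1}+\dots+v_{t,c}$. The quality of a session is the sum of these earnings.

Playback does not wait for late packets, but $v_{t,1}$ may include the penalty for a frozen picture. An initial buffering delay is modeled by worthless frames at the start. The buffer is initially empty and holds at most $B$ packets. The packets of a frame leave it when the frame is displayed.

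The channel is a finite-state Markov chain $Z_1,\dots,Z_N$ with known, possibly time-varying, transition kernels. In slot $t$ it can deliver $A_t\in\{0,\dots,L\}$ packets, where $A_t$ is a function of $t$ and $Z_t$. A higher peak rate is handled by adding worthless layers. The channel has *memory* $\tau\in\{1,2,\dots\}$ if for every $t\le N-\tau$ there is a probability distribution $\nu$ with
$$P(Z_{t+\tau}=\cdot\mid Z_t=z)\ge\tfrac12\,\nu(\cdot)\qquad\text{for all }z. \tag{1}$$
Every time-homogeneous, irreducible and aperiodic finite chain satisfies (1) with some $\tau$ independent of $N$. We put
$$\beta=\frac{\min(B,NL)}{\tau L}.$$

### B. Adaptive Policies and Fixed Orders

An *adaptive policy* knows $Z_1,\dots,Z_t$ at the start of slot $t$. It may randomize, and it fetches any set of at most $A_t$ packets that fit in the buffer. Let $V_{\rm ad}$ be the best expected quality of such a policy.

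A *fixed order* is a list of the packets chosen before the session, in which the layers of each frame appear in increasing order. It may also contain worthless padding packets that never expire. Whenever the channel and the buffer allow, the sender transmits the first listed packet that is neither sent nor expired. Let $V_{\rm fix}\le V_{\rm ad}$ be the best expected quality of a fixed order. BSC is the case in which the offset between the layers is constant.

### C. Mapping from Buffer Rules to Fixed Orders

Call an integer function $b$ a *staircase* if $b(x+1)-b(x)\in\{0,1\}$. Then both $b(x)$ and $x-b(x)$ are nondecreasing.

**Lemma 1.** *Let $b_1,\dots,b_N$ be staircases on $\{0,\dots,B\}$ with $b_t(0)=0$ and $b_t(B)=L$. Put $Y_0=0$, $X_t=Y_{t-1}+A_t$ and $Y_t=X_t-b_t(X_t)$. There is a fixed order that displays frame $t$ with $b_t(X_t)$ layers, for every $t$ and every channel realization.*

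*Proof.* By induction $X_t\le B$ and $Y_t\le B-L$. Let $\Lambda_{N+1}$ be an infinite list of padding packets. Obtain $\Lambda_t$ from $\Lambda_{t+1}$ by inserting the layers of frame $t$ so that layer $\ell$ occupies position $\min\{x:b_t(x)=\ell\}$. The first $x$ entries of $\Lambda_t$ then consist of the first $b_t(x)$ layers of frame $t$ and the first $x-b_t(x)$ entries of $\Lambda_{t+1}$.

Use the order $\Lambda_1$. By induction, just before frame $t$ is displayed, the buffer holds exactly the first $X_t$ entries of $\Lambda_t$. ∎

## III. Mathematical Performance Evaluation

**Theorem 1.** *For every video and every channel of memory $\tau$ as in Section II, if $\beta\ge2$, then*
$$V_{\rm ad}-V_{\rm fix}\le 3600\,NL\,\frac{\log_2\beta}{\beta}.$$
*In particular, for $B\ge NL$ and $N\ge2\tau$, the gap is at most $3600\,\tau L\log_2(N/\tau)$.*

We first relax the problem so that stored packets are interchangeable. In the relaxed problem, evaluating a policy's actions at a shifted buffer level changes their total regret in a controlled way. We then show that not knowing the channel state resembles a shift of $O(\tau L)$ packets. This yields a good rule that depends only on the time and the buffer level, and Lemma 1 turns it into an order.

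No policy can store more than $NL$ packets, so we may assume $B\le NL$. Set
$$K=4\tau L,\qquad G=10K,\qquad J=2G,\qquad r=J\lceil\log_2\beta\rceil\le160\,\tau L\log_2\beta .$$
If $2r>B$, the claimed bound exceeds $NL$ and is trivial. We therefore assume $2r\le B$, and define
$$\Delta=r+\frac{2rNL}{B}+\frac{32NL}{\beta}\le512\,NL\,\frac{\log_2\beta}{\beta}. \tag{2}$$
We will prove that $V_{\rm ad}-V_{\rm fix}\le7\Delta$. Throughout, $f^\pm=\max(\pm f,0)$.

### A. A Relaxed Problem

A *control* consists of an initial level $Y_0\in\mathbb Z$ and actions $c_t\in\{0,\dots,L\}$. The action $c_t$ depends on $Z_1,\dots,Z_t$ and on independent randomness. The levels
$$X_t=Y_{t-1}+A_t,\qquad Y_t=X_t-c_t$$
may be any integers. The buffer limits are replaced by the convex penalty
$$H(y)=8L\left(2^{-y/J}+2^{(y-B)/J}\right).$$
With $I=[0,B-L]$, it satisfies
$$H\ge4L\ \text{ outside } I,\qquad H\le16L/\beta\ \text{ on }[r,B-r]. \tag{3}$$
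The payoff and the penalty of a control are
$$Q=E\sum_{t=1}^Nu_t(c_t)-|Y_0|,\qquad \Pi=E\sum_{t=0}^NH(Y_t).$$

The dynamic program for maximizing $Q-\Pi$ is $U_{N+1}=0$ and
$$W_t(y,z)=-H(y)+E[U_{t+1}(y+A_{t+1},Z_{t+1})\mid Z_t=z],$$
$$U_t(x,z)=\max_{0\le c\le L}\{u_t(c)+W_t(x-c,z)\}.$$
For $W_0(y)$ the expectation is unconditional. Let $y^*$ maximize $W_0(y)-|y|$, and call the maximum $\Phi$.

The max-convolution of concave sequences is concave, so $U_t$ and $W_t$ are concave in the level. Hence
$$w_t(y,z)=W_t(y,z)-W_t(y-1,z)\quad\text{and}\quad h(y)=H(y-1)-H(y)$$
are nonincreasing in $y$. Using the optimal action for $x-1$ at $x$, and conversely, gives
$$w_t(x,z)\le U_t(x,z)-U_t(x-1,z)\le w_t(x-L,z).$$
Set $w_t=0$ for $t>N$. For $1\le t\le N$ it follows that
$$E[w_{t+1}(y+L,Z_{t+1})\mid Z_t=z]\le w_t(y,z)-h(y)\le E[w_{t+1}(y-L,Z_{t+1})\mid Z_t=z]. \tag{4}$$
In particular $|w_t(y,z)|=O(2^{|y|/J})$ as $|y|\to\infty$, so all the series below converge.

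Put $f_{t,\ell}(x,z)=v_{t,\ell}-w_t(x-\ell+1,z)$. This is nondecreasing in $x$ and nonincreasing in $\ell$. Since $u_t(c)+W_t(x-c,z)=W_t(x,z)+\sum_{\ell\le c}f_{t,\ell}(x,z)$, the *regret* of action $c$ is
$$R_t(x,z,c):=U_t(x,z)-u_t(c)-W_t(x-c,z)=\sum_{\ell\le c}f_{t,\ell}^-(x,z)+\sum_{\ell>c}f_{t,\ell}^+(x,z). \tag{5}$$
For any control and any integer $j$, telescoping gives
$$\rho(j):=E\sum_{t=1}^NR_t(X_t+j,Z_t,c_t)=W_0(Y_0+j)-E\sum_{t=1}^Nu_t(c_t)+E\sum_{t=0}^NH(Y_t+j). \tag{6}$$
Write $\rho=\rho(0)\ge0$. Every control satisfies $Q-\Pi\le\Phi$, and
$$Q-\Pi=\Phi-\rho\qquad\text{if }Y_0=y^*. \tag{7}$$

**Lemma 2.** *Every control satisfies $Q\le\Phi+\Delta+\Pi/2$. Moreover, $V_{\rm ad}\le\Phi+\Delta$.*

*Proof.* The path $(Y_t)$ makes at most $NL$ crossings of unit edges $[i-1,i]$. Among the $B$ edges in $[0,B]$, mark the $2r$ with the fewest expected crossings. Together they are crossed at most $2rNL/B$ times in expectation. Mark also all edges outside $[0,B]$. By (3), the expected number of crossings of these is at most
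$$2L\cdot E\,\#\{t:Y_t\notin[0,B]\}\le\Pi/2 .$$

Define $\psi:\mathbb Z\to[r,B-r]$ by $\psi(0)=r$, with increment $0$ on marked edges and $1$ on the others. The levels $\psi(Y_t)$ correspond to the actions
$$c_t'=A_t+\psi(Y_{t-1})-\psi(Y_t).$$
These lie between $A_t$ and $c_t$, so they define a control. The difference $|c_t'-c_t|$ is the number of marked edges crossed in slot $t$. Also, $u_t$ is 1-Lipschitz and $|\psi(Y_0)|\le r+|Y_0|$. The new control therefore has payoff
$$Q'\ge Q-r-2rNL/B-\Pi/2.$$
By (3), its penalty is $\Pi'\le32NL/\beta$. The first claim follows from $Q'-\Pi'\le\Phi$. The term $\Pi/2$ is absent if the original path stays in $[0,B]$.

Now let an adaptive policy deliver $k_t$ packets of frame $t$ in time. Put $Y_0=0$ and $Y_t=\min(B,Y_{t-1}+A_t-k_t)$. By induction, $Y_t$ is at least the true buffer content after slot $t$, so $Y_t\in[0,B]$. The corresponding action is $c_t=\max(k_t,Y_{t-1}+A_t-B)\in[k_t,L]$. The payoff of this control is at least the expected quality of the policy, which proves the second claim. ∎

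### B. Regret at Shifted Buffer Levels

Define
$$\bar R_t(x,z,c)=\sum_{n\ge1}2^{-n}\,[R_t(x-nK,z,c)+R_t(x+nK,z,c)].$$

**Lemma 3.** *Every control with $Y_0=y^*$ satisfies*
$$\rho(J)+\rho(-J)\le3\rho+\Delta\qquad\text{and}\qquad E\sum_t\bar R_t(X_t,Z_t,c_t)\le3\rho+\Delta .$$

*Proof.* Equation (7) and Lemma 2 give $\Pi=\rho+Q-\Phi\le\rho+\Delta+\Pi/2$. Hence $\Pi/2\le\rho+\Delta$.

The function $W_0$ is concave, and $H(y+j)+H(y-j)=(2^{j/J}+2^{-j/J})H(y)$. So (6) yields
$$\rho(j)+\rho(-j)\le2\rho+(2^{j/J}+2^{-j/J}-2)\,\Pi .$$
For $j=J$ the coefficient of $\Pi$ is $1/2$. For $j=nK$, its average with weights $2^{-n}$ is at most $\sum_{n\ge1}2^{-n}(2^{n/20}-1)<1/2$. Both quantities in the lemma are thus at most $2\rho+\Pi/2\le3\rho+\Delta$. ∎

### C. Trading the Channel State for Buffer Level

The next lemma says that $G$ extra packets outweigh any difference in channel state, up to a small fraction of the variation of $w_t$ nearby.

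**Lemma 4.** *Let $1\le t\le N$ and $x\ge y+G$. For all states $z,z'$,*
$$w_t(x,z)-w_t(y,z')\le\frac1{32}\sum_{n\ge1}2^{-n}\,[w_t(x-nK,z)-w_t(y+nK,z')]^+ .$$

*Proof.* Continue the chain after time $N$ in a single absorbing state. Let $m=4\tau$, and let $P_j$ be the kernel from time $t+(j-1)m$ to time $t+jm$. Four applications of (1) give
$$P_j=(1-\varepsilon)\nu_j+\varepsilon P_j',\qquad\varepsilon=1/16,$$
where $\nu_j$ is a distribution that does not depend on the starting state and $P_j'$ is a kernel.

Put
$$g_j(i,\cdot)=\min(jm,N+1-t)\,h(i)+w_{t+jm}(i,\cdot).$$
Each $g_j$ is nonincreasing in $i$, and $g_0=w_t$. Iterating (4), with $K=mL$ and $h$ nonincreasing, gives
$$P_j\,g_j(i+K,\cdot)\le g_{j-1}(i,\cdot)\le P_j\,g_j(i-K,\cdot). \tag{8}$$
Let $\varphi_j(i)$ be the mean of $g_j(i,\cdot)$ under $\nu_j$, and let $q_j=(1-\varepsilon)\varepsilon^{j-1}$. Substitute the splitting of $P_j$ in (8) repeatedly. The remainder after $j$ steps is $O(\varepsilon^j2^{j/20})$, so for every state $\zeta$,
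$$\sum_{j\ge1}q_j\varphi_j(i+jK)\le w_t(i,\zeta)\le\sum_{j\ge1}q_j\varphi_j(i-jK). \tag{9}$$

Let $d=\lfloor(x-y)/(2K)\rfloor\ge5$ and $o=y+dK$. For integers $s$, define
$$D(s)=w_t(o-sK,z)-w_t(o+sK,z'),\qquad \Omega_j(s)=\varphi_j(o-sK)-\varphi_j(o+sK).$$
Each $\Omega_j$ is odd and nondecreasing. The left side of the lemma is at most $D(-d)$, and (9) gives
$$\sum_jq_j\Omega_j(s-j)\le D(s)\le\sum_jq_j\Omega_j(s+j). \tag{10}$$

Let $s\ge0$ and $j\ge2$. By (8), $\Omega_1(s+j-1)$ is at least the mean of the nonnegative function $g_j(o-sK,\cdot)-g_j(o+sK,\cdot)$ under $\nu_1P_2\cdots P_j$. This distribution dominates $(1-\varepsilon)\nu_j$. Therefore
$$q_j\Omega_j(s)\le\varepsilon^{j-1}\Omega_1(s+j-1).$$
Let $M=\max_{i\ge0}2^{-i}\Omega_1(i)$. The maximum exists because $\Omega_1(i)=O(2^{i/20})$. For $s\ge1$ we obtain
$$\sum_{j>s}q_j\Omega_j(j-s)\le M\sum_{j>s}16^{1-j}\,2^{2j-s-1}=\tfrac83\,8^{-s}M. \tag{11}$$

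In the upper bound (10) for $D(-d)$, the terms with $j\le d$ are nonpositive. Hence $D(-d)\le\frac83\,8^{-d}M$, and we are done if $M=0$.

Otherwise choose $s\ge2$ with $\Omega_1(s-1)=2^{s-1}M$. In the lower bound (10), keep the term $j=1$, drop the nonnegative terms $2\le j\le s$, and apply (11) to the rest:
$$D(s)\ge\tfrac{15}{16}\,2^{s-1}M-\tfrac83\,8^{-s}M\ge\tfrac13\,2^sM .$$
With $n=s+d+2$, this gives
$$D(-d)\le8^{1-d}\,2^{-s}D(s)=32\cdot4^{-d}\,2^{-n}D(s)\le\tfrac1{32}\,2^{-n}D(s).$$
Finally, $x-nK\le o-sK$ and $y+nK\ge o+sK$. Thus $D(s)\le w_t(x-nK,z)-w_t(y+nK,z')$. ∎

### D. Choosing the Packet Positions

Fix $t$ and a value $v$. Write $f(y,z)=v-w_t(y,z)$ and
$$F^\pm(y,z)=\sum_{n\ge1}2^{-n}f^\pm(y\pm nK,z).$$
An optimal control spends its $y$-th stored packet on a layer of value $v$ when $f(y,z)>0$. We need a substitute for this test that does not use $z$.

**Lemma 5.** *For each $t$, every pair $(v,y)$ can be declared accepted or rejected so that acceptance is preserved when $v$ or $y$ increases, and so that the following holds for all $z$.*

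*If $(v,y)$ is accepted, then*
$$f^-(y+G,z)\le\tfrac18F^-(y+G,z),\qquad f^-(y,z)\le\tfrac18F^-(y,z)+2f^+(y+G,z). \tag{12}$$
*If $(v,y)$ is rejected, then*
$$f^+(y-G,z)\le\tfrac18F^+(y-G,z),\qquad f^+(y,z)\le\tfrac18F^+(y,z)+2f^-(y-G,z). \tag{13}$$

*Proof.* Call $(y,z)$ *firmly negative* if $f^-(y,z)>F^-(y,z)/8$, and *firmly positive* if $f^+(y,z)>F^+(y,z)/8$. Define
$$\mu^-(y)=\max\{f^-(i,z): i\ge y,\ (i,z)\text{ firmly negative}\},$$
$$\mu^+(y)=\max\{f^+(i,z): i\le y,\ (i,z)\text{ firmly positive}\},$$
with $\max\emptyset=0$. The maxima exist because $f$ is monotone in the level and there are finitely many states. Accept $(v,y)$ exactly when $\mu^+(y)>\mu^-(y)$.

Acceptance is clearly preserved when $y$ increases. A point is firmly negative exactly when
$$7\,(w_t(y,z)-v)>\sum_{n\ge1}2^{-n}\,(w_t(y-nK,z)-w_t(y,z)).$$
Raising $v$ therefore shrinks the firmly negative set, and it cannot increase $\mu^-$. Symmetrically, it cannot decrease $\mu^+$. So acceptance is also preserved when $v$ increases.

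Lemma 4 implies that
$$f(y,z')-f(x,z)\le\tfrac1{32}\,[F^-(x,z)+F^+(y,z')]\qquad\text{for }x\ge y+G. \tag{14}$$
Let $(i,z)$ be firmly negative and $(i',z')$ firmly positive, with $i'\le i$. Put $a=f^-(i,z)>0$ and $a'=f^+(i',z')>0$. We claim that
$$i<i'+G,\qquad f(i+G,z)\ge\frac{3a'-a}4,\qquad -f(i'-G,z')\ge\frac{3a-a'}4. \tag{15}$$
Indeed, $F^-$ is nonincreasing and $F^+$ is nondecreasing in the level. So the right side of (14) is at most $(a+a')/4$ whenever $x\ge i$ and $y\le i'$. If $i\ge i'+G$, then $(x,y)=(i,i')$ gives $a+a'\le(a+a')/4$, which is false. The choices $(x,y)=(i+G,i')$ and $(x,y)=(i,i'-G)$ give the other two inequalities.

Suppose $(v,y)$ is accepted and $(i,z)$ is firmly negative with $i\ge y$. Since $\mu^+(y)>\mu^-(y)$, there is a firmly positive $(i',z')$ with $i'\le y$ and $a'\ge a$. By (15), $i<y+G$ and $f(i+G,z)\ge a/2$. Thus $(y+G,z)$ is never firmly negative. If $(y,z)$ is firmly negative, then $f^-(y,z)\le2f^+(y+G,z)$. This proves (12).

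Suppose $(v,y)$ is rejected and $(i',z')$ is firmly positive with $i'\le y$. Then there is a firmly negative $(i,z)$ with $i\ge y$ and $a\ge a'$. By (15), $i'>y-G$ and $-f(i'-G,z')\ge a'/2$. This proves (13) in the same way. ∎

Define
$$\hat c_t(x)=\#\{\ell:\ (v_{t,\ell},\,x-\ell+1)\text{ is accepted at time }t\}.$$
The accepted layers form an initial segment that grows with $x$. If layer $\ell+1$ is accepted at $x+1$, then layer $\ell$ is accepted at $x$. Hence $\hat c_t$ is a staircase on $\mathbb Z$.

### E. Proof of Theorem 1

We run two controls from $y^*$ on the same channel realization.

- The *blind* control has levels $X_t,Y_t$, actions $c_t=\hat c_t(X_t)$ and total regret $\rho$.
- The *reference* control has levels $X_t^\circ$ and total regret $\rho^\circ$. Let $c_t^*=\#\{\ell:f_{t,\ell}(X_t^\circ,Z_t)>0\}$ be its optimal action. It plays the point $c_t^\circ$ of $[\hat c_t(X_t^\circ-G),\hat c_t(X_t^\circ+G)]$ nearest to $c_t^*$.

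**1) The two levels stay within $G$.** Suppose $|X_t-X_t^\circ|\le G$. Since $x-\hat c_t(x)$ is nondecreasing,
$$X_t-c_t\le X_t^\circ+G-\hat c_t(X_t^\circ+G)\le X_t^\circ-c_t^\circ+G .$$
Likewise $X_t-c_t\ge X_t^\circ-c_t^\circ-G$. Both controls then receive $A_{t+1}$ packets, so the claim follows by induction.

In the next two steps we omit $t$ and $Z_t$ from the notation.

**2) Regret of the reference control.** Layer $\ell$ can contribute to (5) in only two cases.

- If $c^*<\ell\le c^\circ$, then $c^\circ=\hat c(X^\circ-G)$. The layer is accepted at level $X^\circ-G$, and the first inequality of (12) applies.
- If $c^\circ<\ell\le c^*$, then $c^\circ=\hat c(X^\circ+G)$. The layer is rejected at level $X^\circ+G$, and the first inequality of (13) applies.

Summing over the layers gives $R(X^\circ,c^\circ)\le\frac18\bar R(X^\circ,c^\circ)$. By Lemma 3, $\rho^\circ\le(3\rho^\circ+\Delta)/8$. Hence $\rho^\circ\le\Delta/5$.

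**3) Regret of the blind control.** A layer $\ell\le c$ contributes $f_\ell^-(X)$.

- If $\ell\le c^\circ$, this is at most $f_\ell^-(X^\circ-J)$, which is the $\ell$-th term of $R(X^\circ-J,c^\circ)$.
- If $\ell>c^\circ$, we use the second inequality of (12). Here $f_\ell^+(X+G)\le f_\ell^+(X^\circ+J)$, which is the $\ell$-th term of $R(X^\circ+J,c^\circ)$.

Layers $\ell>c$ are treated symmetrically with (13). Altogether,
$$R(X,c)\le\tfrac18\bar R(X,c)+2\,[R(X^\circ-J,c^\circ)+R(X^\circ+J,c^\circ)].$$
Sum over $t$, take expectations, and apply Lemma 3 to both controls:
$$\rho\le\tfrac18(3\rho+\Delta)+2(3\rho^\circ+\Delta).$$
With $\rho^\circ\le\Delta/5$, this gives $\rho\le6\Delta$.

**4) Return to the real buffer.** For $0\le x\le B$, define $b_t(x)$ by letting $x-b_t(x)$ be the point of $I$ nearest to $x-\hat c_t(x)$. Then $b_t$ is a staircase with $b_t(0)=0$ and $b_t(B)=L$. Lemma 1 realizes these staircases by a fixed order. Let $X_t',Y_t'$ be its levels, and put $e_t=|Y_t'-Y_t|$.

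Let $\tilde Y=X_t'-\hat c_t(X_t')$. Because $\hat c_t$ is a staircase,
$$|\hat c_t(X_t')-c_t|+|\tilde Y-Y_t|=e_{t-1}.$$
Projection onto $I$ moves $\tilde Y$ to $Y_t'$ by a distance $\kappa\le L$, and changes the action by the same amount. If $Y_t\in I$, it reduces the distance to $Y_t$ by $\kappa$. Otherwise it increases that distance by at most $\kappa$. Therefore
$$|b_t(X_t')-c_t|+e_t\le e_{t-1}+2L\cdot\mathbf 1\{Y_t\notin I\}.$$

Sum over $t$ and use $e_0=|y^*|$ and (3). The order has expected quality at least $Q-\Pi/2$, where $Q$ and $\Pi$ belong to the blind control. By (7) and Lemma 2,
$$V_{\rm fix}\ge Q-\Pi=\Phi-\rho\ge V_{\rm ad}-7\Delta .$$
Together with (2), this proves Theorem 1. ∎

## IV. Evaluation of the Worst Case

We now show that the order of growth in Theorem 1, including the logarithm, cannot be improved.

**Theorem 2.** *For all $N,L,B,\tau$ with $\beta\ge2^8$, there are a video and a two-state time-varying channel of memory $\tau$ such that*
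$$V_{\rm ad}-V_{\rm fix}\ge NL\,\frac{\log_2\beta-8}{40\,\beta}.$$

*Proof.* Let $n=\lfloor\frac14\log_2\beta\rfloor$, $T=4^n$, $\delta=1/(2T)$ and $\gamma=\tau L$. Put $\pi_i=\frac12-(i-1)\delta$, so that $\pi_{T+1}=0$.

**1) The instance.** A *step* consists of $\tau$ slots. A *test* consists of $T$ rounds, each with three phases of $n$ steps. It lasts $3n4^n\tau\le\beta\tau\le N$ slots.

A fair coin is tossed at the start of every step. The channel is in state *alarm* while all coins of the current round have shown heads. It is in state *clear* otherwise, and also outside tests. From any state, the channel is clear $\tau$ slots later with probability at least $1/2$, so (1) holds. Round $i$ is as follows.

| Phase | Value of each layer | Packets per slot |
|---|---|---|
| 1 | $\pi_i$ | $L$ |
| 2 | $1$ | $0$ in alarm, $L$ if clear |
| 3 | $\pi_{i+1}$ | $0$ |

Let $a_1$ and $a_2$ count the alarm steps in phases 1 and 2. Then $Ea_1<1$ and $P(a_2=n)=4^{-n}=2\delta$. Moreover, $a_2>0$ implies $a_1=n$. Put
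$$C_i=\gamma\,(\pi_in+n-\pi_{i+1}a_2).$$

**2) An adaptive policy.** If step $j$ of phase 1 is in alarm, use it to prefetch step $j$ of phase 2. If that later step turns out to be clear, use its capacity to prefetch step $j$ of phase 3. In all other slots, fetch the current frame. This policy stores at most $n\gamma+L\le B$ packets and earns $C_i-\delta\gamma a_1$ in round $i$. Its expected quality over a test is at least $\sum_iEC_i-\gamma/2$.

**3) Any fixed order.** Let $S_i$ be the buffer content at the start of round $i$, and $Y$ the content at the end of its first phase. The number $p$ of packets played in phase 2 is at most $n\gamma-(a_2\gamma-Y)^+$. Counting packets, the round earns at most
$$\pi_i(S_i+n\gamma-Y)+p+\pi_{i+1}\big(Y+(n-a_2)\gamma-p-S_{i+1}\big).$$
Since $\pi_{i+1}\le\frac12$, this is at most
$$C_i+\pi_iS_i-\pi_{i+1}S_{i+1}-\delta Y-\tfrac12(a_2\gamma-Y)^+ .$$
The capacity in phase 1 is deterministic, so $Y$ is independent of $a_2$. Hence
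$$E\big[\delta Y+\tfrac12(a_2\gamma-Y)^+\big]\ge\delta\,E[Y+(n\gamma-Y)^+]\ge\delta n\gamma .$$
The expected quality over a test is therefore at most $\sum_iEC_i+ES_1/2-n\gamma/2$.

**4) Repetition.** In the first test, $S_1=0$. Before each further test, insert $\lceil B/L\rceil$ slots with capacity $L$ and worthless layers. Follow them by $\lceil B/L\rceil$ slots with capacity $0$ and layers of value $1/2$. In these slots the adaptive policy earns $B/2$ and ends with an empty buffer. A fixed order earns at most $(B-S_1)/2$. Each test, with the slots inserted before it, thus adds at least $(n-1)\gamma/2$ to the gap.

If $B>NL$, then $N=\beta\tau$ and we use one test. Otherwise $B/L=\beta\tau$, and $k$ tests need at most $(4k-3)\beta\tau$ slots. In both cases at least $N/(5\beta\tau)$ tests fit, and we make the remaining frames worthless. The gap is at least $NL(n-1)/(10\beta)$, and $n-1\ge(\log_2\beta-8)/4$. ∎

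## V. Forecasts and an Example

### A. Finite Forecasts

**Corollary 1.** *Suppose that adaptive policies also know $Z_{t+1},\dots,Z_{t+k}$ in slot $t$. Then Theorem 1 holds with $\tau+k$ in place of $\tau$. In particular, if $B\ge NL$ and $N\ge2(\tau+k)$, a fixed order is within*
$$3600\,(\tau+k)\,L\log_2\frac N{\tau+k}$$
*of every such policy.*

*Proof.* The windows $(Z_t,\dots,Z_{\min(t+k,N)})$ form a Markov chain. Applying (1) at time $t+k$ shows that this chain has memory $\tau+k$. Enlarging the state does not change the quality of a fixed order. ∎

### B. The Offline Optimum

Knowing the entire future is worth much more. Take $L=2$, $N=2n$, an unlimited buffer and worthless second layers. In the first $n$ slots, $A_t=1$ and $v_{t,1}=1/2$. In the last $n$ slots, $v_{t,1}=1$ and the $A_t$ are independent and uniform on $\{0,2\}$. With $Z_t=A_t$, the memory is $\tau=1$. Let
$$D=\max_{0\le j\le n}\sum_{i=1}^j(1-A_{n+i}).$$

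A policy that prefetches $y$ packets for the second half earns at most $(n-y)/2+n-(D-y)^+$. The offline schedule with $y=D$ earns $(n-D)/2+n$, which is larger by at least $|D-y|/2$. For an adaptive policy, $y$ is independent of $D$. By the reflection principle, $D/\sqrt n$ converges in law to the absolute value of a standard normal variable. Hence $E|D-y|=\Omega(\sqrt n)$.

On this instance, every adaptive policy is $\Omega(\sqrt N)$ below the offline optimum, while a fixed order is within $O(\log N)$ of the best adaptive policy.

## VI. Conclusion and Discussion

BSC lets the deadlines perform the quality adaptation. In the model of Section II, and for $\beta\ge2^9$, the worst-case cost of this principle is $\Theta(NL\log\beta/\beta)$ once the order is optimized. Lemma 2 only counts packets. The upper bound therefore also holds against single-layer players for which a $c$-packet version of frame $t$, with $c\le L$, has quality at most $u_t(c)$.

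The order depends on the video and on the channel law, and its offsets need not be constant. The constants are not optimized, so the theorems give a scaling law and are not numerically sharp. The model excludes playback pauses, penalties for quality switches and the coding overhead of SVC.

The channel in Theorem 2 is time-varying, and its early warning is not visible in the throughput. We leave open whether the logarithm is needed for a fixed time-homogeneous chain.
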